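# Cornerpoints of the generalized maximum balanced flow problem with bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakayama and Su solve the *generalized maximum balanced flow problem* (GMBF) with $O(m\log B)$ bisection steps, where $m$ is the number of arcs and $B$ bounds the integers in the input. The steps isolate one linear piece of a concave function $F$. Ruhe showed that such functions can have exponentially many cornerpoints when the data are unrestricted. We ask how many there can be for given $m$ and $B$. We prove that $F$ has at most $2^{O(\sqrt{m\log m\log(mB)})}$ cornerpoints in every network. For $m\le B\le 2^m$ we construct acyclic networks with $2^{\Omega(\sqrt{m\log B})}$ cornerpoints. In this range, if the cornerpoints are known in advance, the worst-case number of yes/no tests needed to find the optimal piece is therefore $\sqrt{m\log B}$, up to a factor $O(\sqrt{\log m})$.

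## 1. Problem (GMBF) and its cornerpoints

Let $G=(V,A)$ be a directed graph with source $s$, sink $t$ and $m\ge2$ arcs. Parallel arcs are allowed. Each arc $a$ has an integral capacity $u(a)$, a rational gain $\gamma(a)>0$, a rational balancing rate $\alpha(a)>0$ and an integer $\beta(a)$. All these integers, numerators and denominators have absolute value at most $B$, where $B\ge 2$. We write $\log$ for the logarithm to base 2.

If $f(a)$ units enter $a$, then $\gamma(a)f(a)$ units reach its head. Flow is conserved outside $\{s,t\}$, and its value is the amount reaching $t$. We assume that no arc leaves $t$, since such an arc can be given the tail $s$ instead. Put
$$u_z(a)\equiv\min\{u(a),\ \alpha(a)z+\beta(a)\}.$$
For $z\ge0$ with $u_z\ge0$, let $F(z)$ be the maximum value of a flow with $0\le f\le u_z$. The function $F$ is concave and piecewise linear, and the optimal value of (GMBF) is $z^*=\max\{z:F(z)\ge z\}$ [5]. A *cornerpoint* is a value of $z$ at which the slope of $F$ changes.

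The $O(m\log B)$ steps in [5] come from bounding denominators by $B^{O(m)}$. Counting bases shows that there are at most $2^{O(m)}$ cornerpoints. On the other side, Carstensen [1] gave ordinary parametric networks with $2^{\Omega(\sqrt m)}$ breakpoints. Ruhe [8] derived exponential examples for generalized networks from Zadeh's network [10], whose data grow exponentially. See [6] for a survey. We know of no earlier subexponential upper bound for generalized networks with small data, and of no lower bound in terms of $m$ and $B$.

Our bounds are Theorems 4 and 10. They use two known results.

**Theorem 1** [Wayne, 1999]
A flow is maximum if and only if there is $\pi:V\to\mathbf R_+$ with $\pi(s)=0$, $\pi(t)=1$, and $\pi(v)\ge\gamma\pi(w)$ for every residual arc $(v,w)$ of gain $\gamma$. For a maximum flow, one may take $\pi(v)$ to be the highest gain of a residual path from $v$ to $t$, or $0$ if there is none. □

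**Theorem 2** [Goemans; see 2, Lemma 3.5]
Let $c\in\mathbf R^r_+$ with $r\ge2$, and let $x_1,\dots,x_k\in\{-1,0,1\}^r$. If $0<c\cdot x_{i+1}\le\frac12\,c\cdot x_i$ for all $i<k$, then $k=O(r\log r)$. □

## 2. A network with many cornerpoints

We use the version of Zadeh's network due to Disser and Skutella [3]. It needs gains that approach 1 on many different scales. We obtain them as products of small fractions.

Let $m$ be sufficiently large and $m\le B\le2^m$. Put
$$\ell\equiv\lfloor\sqrt{m/\log B}\rfloor,\qquad d\equiv\lfloor\ell\log B/20\rfloor .$$

**Proposition 3**
There are $0<c_1<\dots<c_d\le2^{-d-4}$ with $c_{i+1}>2c_i$ such that each $e^{-c_i}$ is a product of $\ell$ fractions with numerators and denominators at most $B$.

*Proof.* A finite set of reals *uses scale* $k\in\mathbf Z$ if two of its elements differ by a number in $[2^k,2^{k+1})$. A set that uses $j$ scales has at most $2^j$ elements. This follows by induction, since cutting the set at the middle of its range removes its largest scale from both parts.

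There are at least $B^{3/4}$ primes up to $B$, and $\ell\le B^{1/2}$. So there are at least $B^{\ell/4}$ products of $\ell$ distinct such primes, and their natural logarithms use at least $5d$ scales. At most $d+5+\log(\ell\ln B)\le2d$ of these scales have $k\ge-d-4$. Among the others, take every second scale and choose one difference from each. □

**Input:** $m$ and $B$ as above
**Output:** a network $N$

**Step 1: Skeleton**
Take vertices $v_i^+,v_i^-$ $(0\le i\le d)$, with $t\equiv v_d^-$. Add the arc $(v_0^+,v_0^-)$ with gain 1 and capacity 2. For $1\le i\le d$, add four arcs of capacity $2^i$:

- the *straight* arcs $(v_i^+,v_{i-1}^+)$ and $(v_{i-1}^-,v_i^-)$, with gain 1;
- the *cross* arcs $(v_i^+,v_{i-1}^-)$ and $(v_{i-1}^+,v_i^-)$, with gain $e^{-c_i}$.

**Step 2: Replacement by small numbers**
Divide all capacities by $2^{d+2}$. Replace each arc, now of capacity $2^{-j}$, by a path of $3\ell$ arcs of capacity 1. The first $\ell$ gains on the path are powers of 2 in $[1,B]$ with product $2^j$. The next $\ell$ are their reciprocals. The last $\ell$ are the fractions of Proposition 3 in increasing order, or all 1 if the replaced arc has gain 1.

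**Step 3: Source and balancing rates**
Add the arc $(s,v_d^+)$ with gain $1/4$ and capacity 2. Set $\alpha\equiv1/2$ and $\beta\equiv0$.

**Theorem 4**
Let $m$ be sufficiently large and $m\le B\le2^m$. The network $N$ is simple and acyclic, has at most $m$ arcs, and has data bounded by $B$. Its function $F$ has at least $2^{d-1}=2^{\Omega(\sqrt{m\log B})}$ different slopes on $(2,4)$.

*Proof.* The number of arcs is $3\ell(4d+1)+1\le\ell^2\log B\le m$. On a path of Step 2 the largest partial product of gains is $2^j$, so the path acts exactly as the arc it replaces. For $2<z<4$, only the source arc has $u_z(a)<u(a)$. Thus $2^{d+2}F(z)$ is the maximum value in the skeleton when $2^{d-1}z$ units are available at $v_d^+$.

Fix bits $\epsilon_1,\dots,\epsilon_d$ with $\epsilon_d=1$. Set $x_0=0$ and $y_0=1$, and put one unit on $(v_0^+,v_0^-)$. For $i\ge1$ continue as follows.

| | $x_i$ | $y_i$ | flow on each straight arc | flow on each cross arc |
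|---|---|---|---|---|
| $\epsilon_i=0$ | $x_{i-1}$ | $y_{i-1}$ | $y_{i-1}$ | $0$ |
| $\epsilon_i=1$ | $c_i-x_{i-1}$ | $2^{i+1}-y_{i-1}$ | $2^i$ | $2^i-y_{i-1}$ |

By induction, $0\le x_i\le c_i$, $2x_{i-1}<c_i$ and $1\le y_i\le2^{i+1}-1$. Put $\pi(v_i^\pm)=\exp(-x_d\mp x_i)$, and call an arc $(v,w)$ tight if $\pi(v)=\gamma\pi(w)$.

If $\epsilon_i=0$, the straight arcs are tight, and the cross arcs are empty with $\pi(v)>\gamma\pi(w)$. If $\epsilon_i=1$, the cross arcs are tight, and the straight arcs are full with $\pi(v)<\gamma\pi(w)$. The tight arcs form a spanning tree of the skeleton, and their flows are at distance at least 1 from both bounds.

With unit gains, this would be a flow with supply $y_d$ at $v_d^+$. The actual gains cause a total imbalance of at most $2\sum_i2^ic_i\le1/4$. Take any supply within $1/4$ of $y_d$, and restore conservation outside $t$ by changing only the tree arcs. Imbalances weighted by $\pi$ are preserved when moved along tight arcs, and all labels are within a factor $e^{2c_d}<2$ of each other. Hence each tree flow changes by less than 1. The result is feasible, and it is optimal by Theorem 1.

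So $F$ has slope $e^{-2x_d}/8$ on the interval $|2^{d-1}z-y_d|\le1/4$. This interval has length $2^{-d}$, and it lies in $(2,4)$ because $\epsilon_d=1$. Finally, $\epsilon_i=0$ if and only if $x_i<c_i/2$. Thus $x_d$ determines all the bits, and the $2^{d-1}$ slopes are different. □

## 3. An upper bound for all networks

Put
$$R\equiv\left\lceil\sqrt{m\log m\log(mB)}\,\right\rceil .$$
We choose one optimal solution on each piece of $F$. We then thin out this family, by a total factor $2^{O(R)}$, until only one solution can remain.

### 3.1 States

The domain of $F$ splits into at most $m+1$ intervals on which every $u_z(a)$ is affine. It suffices to treat one of them.

Replace each arc $a=(v,w)$ by a node $a$ and two uncapacitated *edges*. The edge $(a,w)$ has gain $\gamma(a)$ and carries $f(a)$. The edge $(a,v)$ has gain 1 and carries $u_z(a)-f(a)$. Give node $a$ the supply $b_a(z)\equiv u_z(a)$. Give each $v\in V$ the supply $b_v(z)\equiv-\sum u_z(a)$, summed over the arcs leaving $v$. Write $b'_v$ for the slope of $b_v$.

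After isolated vertices other than $s,t$ are dropped, there are at most $4m$ nodes, and their degrees sum to $4m$. For every flow $\varphi$ at parameter $z$ and every $\psi$ vanishing at $s$ and $t$,
$$\sum_v\psi(v)b_v(z)=\sum_{e=(v,w)}\varphi(e)\bigl(\psi(v)-\gamma(e)\psi(w)\bigr).\tag{3.1}$$

A *state* $i$ consists of the midpoint $z_i$ of two consecutive cornerpoints, one optimal flow $\varphi_i$ at $z_i$, and its highest-gain labels $\pi_i$. For $a=(v,w)$ set $\pi_i(a)\equiv\max\{\pi_i(v),\gamma(a)\pi_i(w)\}$. Theorem 1 gives two properties.

- Every edge $e=(v,w)$ has $\pi_i(v)\ge\gamma(e)\pi_i(w)$. If $\varphi_i(e)>0$, then $e$ is *tight*, that is, equality holds.
- Every node of positive label has a path of tight edges to $t$ on which all backward edges carry positive flow.

For $e=(v,w)$ and a node set $S$, define the relabeled flow and the *rate* by
$$f_i(e)\equiv\pi_i(v)\varphi_i(e),\qquad x_i(S)\equiv\sum_{v\in S}b'_v\pi_i(v).$$
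An edge *crosses* $S$ if exactly one of its ends is in $S$.

By duality, $F'(z_i)=\sum_vb'_v\pi_i(v)$, so different states have different labels. A tree of tight edges determines the labels, so there are at most $2^{2m}$ states. We may therefore assume that $m$ is large and $\log B\le m$.

**Proposition 5**
Let $i,j$ be states, let $c\ge1$, and suppose $U\equiv\{v:\pi_i(v)>c\pi_j(v)\}$ is nonempty. Then
$$(z_j-z_i)\,x_i(U)\ \ge\sum_{e=(v,w)\text{ crossing }U}\pi_i(v)\bigl(\varphi_i(e)+\varphi_j(e)\bigr)\ >\ 0 .$$

*Proof.* We have $s,t\notin U$. No edge tight in state $i$ leaves $U$, and no edge tight in state $j$ enters $U$. Take $\psi=\pi_i1_U$ and subtract (3.1) for $i$ from (3.1) for $j$. The crossing edges give the displayed sum. The edges inside $U$ give zero for $\varphi_i$ and nonnegative terms for $\varphi_j$.

The tight path from a node of $U$ to $t$ in state $i$ must leave $U$ on a backward edge. That edge has $\varphi_i>0$, so the sum is positive. □

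### 3.2 A few nodes control all labels

The *volume* of a node set is the sum of its degrees. For each subtree of volume at most $R$, choose positive node weights $\psi$ that make its edges tight. If $\sum_v\psi(v)b_v(z)$ is not constant in $z$, record its zero. Let $Z_0$ consist of these zeros and the point 0. A subtree is described by one node and at most $R$ bits of a breadth-first search, so $|Z_0|=2^{O(R)}$.

Every positive label is a product of gains, or inverse gains, of distinct arcs. Hence labels, rates, the $z_i$ and the points of $Z_0$ have numerators and denominators $B^{O(m)}$. Fix an integer $H=\Theta(m\log B)$ with $H\ge400\,m\log B$ such that the following numbers are zero or have absolute value in $[2^{-H},2^H]$: all labels, all rates, and all differences of points in $Z_0\cup\{z_i\}$. Note that $4m\le H/100$ and $\log H=O(\log m)$.

Put $\Lambda\equiv H2^R$. Classify the states by the point $\rho\in Z_0$ nearest to $z_i$, the sign of $z_i-\rho$, and $\lfloor\log_{1+1/\Lambda}|z_i-\rho|\rfloor$. States with $z_i\in Z_0$ form classes of their own. There are $2^{O(R)}$ classes, so it suffices to bound the size of one class with at least two states.

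For a family $\mathcal K$ of states, let $\operatorname{len}\mathcal K\equiv\max_{i,j\in\mathcal K}|z_i-z_j|$. Let $L$ be the length of our class. All its states satisfy
$$\operatorname{dist}(z_i,Z_0)\ge\Lambda L.\tag{3.2}$$

The next proof groups nodes joined by edges of large flow, as in Orlin's contraction of abundant arcs [7]. Put $r\equiv\lceil4m/R\rceil+1$.

**Proposition 6**
For each state $i$ of the class there are a set $X_i$ of at most $r$ nodes and real weights $y_i$ on $X_i$ with the following property. If $x_i(S)\ne0$ and every edge crossing $S$ has $f_i(e)\le2^RL|x_i(S)|$, then
$$|y_i(S\cap X_i)-x_i(S)|\le|x_i(S)|/2 .$$

*Proof.* The components of the graphs $\{e:f_i(e)>\lambda\}$, over all $\lambda\ge0$, form a laminar family. Call a member *large* if it contains $t$ or has volume above $R$, and *small* otherwise. The minimal large members are disjoint. Form $X_i$ by taking one node from each, so that $|X_i|\le r$.

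In each large member fix a representative from $X_i$. Assign each node to the representative of the smallest large member containing it, if there is one. Let $y_i(\xi)$ be the rate of the set of nodes assigned to $\xi$.

Take $\lambda=2^RL|x_i(S)|$. Then $S$ is a union of components for $\lambda$. The nodes of a large component are assigned inside that component. The nodes of a small component are all assigned to the same node, or are all unassigned. Hence $y_i(S\cap X_i)-x_i(S)$ is a signed sum of rates of distinct small components.

Let $Q$ be a small component with $x_i(Q)\ne0$. The function $\sum_{v\in Q}\pi_i(v)b_v(z)$ has slope $x_i(Q)$, and its zero lies in $Z_0$. By (3.1), its absolute value at $z_i$ is at most $\lambda\operatorname{vol}(Q)$. So (3.2) gives $|x_i(Q)|\le\lambda\operatorname{vol}(Q)/(\Lambda L)$. The sum over all such $Q$ is at most $4m|x_i(S)|/H$. □

By Proposition 5, a nonempty set $\{\pi_i>c\pi_j\}$ satisfies the hypothesis of Proposition 6, so it meets $X_i$. Thus, for states of the class and $c\ge1$,
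$$\pi_i\le c\pi_j\text{ on }X_i\quad\Longrightarrow\quad\pi_i\le c\pi_j\text{ everywhere}.\tag{3.3}$$

Round the nonzero numbers $|y_i(T)|$, $T\subseteq X_i$, up to powers of 2, and call the resulting set $Y_i$. Theorem 2, applied to one sum from every second occupied scale, gives $|Y_i|=O(r\log r)$. Each $y_i(T)$ is a rate, so $Y_i\subseteq[2^{-H},2^H]$.

Put $\Delta\equiv H^{-21}$. Pass to a subfamily on which $X_i=X$ and $Y_i=Y$ are constant, and on which the labels of each node of $X$ are all zero or agree within a factor $e^\Delta$. This loses a factor $H^{O(r\log r)}=2^{O(R)}$.

By (3.3), the same nodes now have label zero in every state. No flow passes between them and the other nodes, so we delete them. With $p_i\equiv\ln\pi_i$ we have
$$p_i(t)=0,\qquad\|p_i-p_j\|_\infty\le\Delta .$$
All families below are subfamilies of this one.

### 3.3 Bringing the labels together

We need much closer agreement than $\Delta$, and refining each node of $X$ separately would cost too much. We refine them all at once, using the order of the states along the $z$-axis.

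The *slack* of $e=(v,w)$ in state $i$ is $p_i(v)-p_i(w)-\ln\gamma(e)\ge0$. For a family $\mathcal K$ and $\theta>0$, take the edges whose slack is at most $\theta$ in all states of $\mathcal K$. The components of this graph, other than that of $t$, are the *$\theta$-atoms* of $\mathcal K$. Summing over the $\theta$-atoms $Q$, define
$$\operatorname{wt}_{\mathcal K}(\theta)\equiv\sum_Q\max_{i\in\mathcal K}|x_i(Q)|,\qquad
\operatorname{osc}_{\mathcal K}(\theta)\equiv\sum_Q\max_{i,j\in\mathcal K}\bigl(x_i(Q)-x_j(Q)\bigr).$$
Neither quantity increases when $\theta$ grows or $\mathcal K$ shrinks, because the new atoms are unions of old ones.

We record two groups of estimates.

*Level sets.* For $i,j\in\mathcal K$ with $z_i<z_j$, put
$$U(h)\equiv\{p_i-p_j>h\},\quad\mu(h)\equiv x_i(U(h))\qquad(h>0),$$
$$U(h)\equiv\{p_i-p_j<h\},\quad\mu(h)\equiv-x_j(U(h))\qquad(h<0).$$
By Proposition 5, $\mu(h)>0$ whenever $U(h)\neq\emptyset$. Also, every edge crossing $U(h)$ has $f_i(e),f_j(e)\le2\mu(h)\operatorname{len}\mathcal K$.

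Let $\kappa(h)$ be the distance from $h$ to the nearest value of $p_i-p_j$. If $\kappa(h)\ge\theta$, then $U(h)$ is a union of $\theta$-atoms. The set $\{h:\kappa(h)<\theta\}$ has measure at most $H\theta/50$.

Suppose that $e$ crosses a $\theta$-atom and $f_k(e)>0$ for some $k\in\mathcal K$. Then $e$ has slack 0 in state $k$ and slack above $\theta$ in another state. For this pair of states,
$$f_k(e)\le2\mu(h)\operatorname{len}\mathcal K\quad\text{on a set of heights $h$ of measure above }\theta.\tag{3.4}$$
One of these heights has $\kappa(h)\ge\theta/H$. Therefore
$$f_k(e)\le2\operatorname{wt}_{\mathcal K}(\theta/H)\operatorname{len}\mathcal K.\tag{3.5}$$

*Rates of atoms.* For an atom $Q$, let $\operatorname{bd}(Q)$ be the sum of $\max_{k\in\mathcal K}f_k(e)$ over the edges crossing $Q$. Over all $\theta$-atoms, these sums have at most $H/100$ terms in total.

Apply (3.1) with $\psi=\pi_i1_Q$ and drop the nonnegative terms of the inner edges. This gives
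$$(z_j-z_i)x_i(Q)\ge\sum_{e\text{ crossing }Q}(\varphi_j(e)-\varphi_i(e))\,\omega_i(e),$$
where $\omega_i(e)=\pi_i(v)$ if $e=(v,w)$ leaves $Q$, and $\omega_i(e)=-\gamma(e)\pi_i(w)$ if it enters $Q$. The same holds with $i$ and $j$ exchanged. Here $|\omega_i(e)|\le\pi_i(v)$ and $|\omega_i(e)-\omega_j(e)|\le2\Delta\min\{\pi_i(v),\pi_j(v)\}$. For $z_i<z_j$, the two inequalities and their sum yield
$$x_i(Q)\ge-\frac{2\operatorname{bd}(Q)}{z_j-z_i},\qquad
x_j(Q)\le\frac{2\operatorname{bd}(Q)}{z_j-z_i},\qquad
x_j(Q)-x_i(Q)\le\frac{2\Delta\operatorname{bd}(Q)}{z_j-z_i}.\tag{3.6}$$

Let $\Theta\equiv\{H^{-j}:j=0,\dots,H-1\}$.

**Proposition 7**
Every family $\mathcal J$ with $|\mathcal J|\ge H^{23}$ has a subfamily $\mathcal J''$ with $|\mathcal J''|\ge|\mathcal J|/H^{22}$ such that, for all $\eta\le\theta$ in $\Theta$,
$$\theta\operatorname{wt}_{\mathcal J''}(\theta)\le H^4\eta\operatorname{wt}_{\mathcal J}(\eta)+H^{-3}M_\eta,
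\qquad M_\eta\equiv\max_{\theta'\in\Theta,\ \theta'\ge\eta}\theta'\operatorname{wt}_{\mathcal J}(\theta').$$

*Proof.* Write $\operatorname{wt}$ for $\operatorname{wt}_{\mathcal J}$ and put $k\equiv H^{10}$. We twice use a simple averaging fact: given at most $H$ nonnegative functions on a finite set, there is an element at which each is at most $H$ times its mean.

(a) *A block with almost constant rates.* In the order of $z$, cut $\mathcal J$ into $6Hk$ consecutive blocks of equal size, discarding the remainder. Their lengths fall into at most $3H$ dyadic ranges, so some $2k$ blocks have lengths within a factor 2 of each other. Keep every second one of these. Each gap between consecutive kept blocks is then at least half as long as any kept block.

Let $\mathcal K$ be a union of at least two consecutive kept blocks. Split it into $\mathcal K_1$ and $\mathcal K_2$ at the largest gap between these blocks. That gap has length at least $\operatorname{len}\mathcal K/(3k)$. The last inequality of (3.6) bounds the overlap of the ranges of $x_i(Q)$ on the two sides. Summing over the $\theta$-atoms of $\mathcal K$ and using (3.5), we get
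$$\operatorname{osc}_{\mathcal K_1}(\theta)+\operatorname{osc}_{\mathcal K_2}(\theta)\le\operatorname{osc}_{\mathcal K}(\theta)+\Delta kH\operatorname{wt}(\theta/H).$$

Start with the union of all kept blocks and split $k-1$ times. The sum of $\operatorname{osc}(\theta)$ over the kept blocks is then at most
$$2\operatorname{wt}(\theta)+\Delta k^2H\operatorname{wt}(\theta/H)\le3\operatorname{wt}(\theta/H).$$
By averaging, one kept block $\mathcal J'$ has $\operatorname{osc}_{\mathcal J'}(\theta)\le3H\operatorname{wt}(\theta/H)/k$ for all $\theta\in\Theta$. Hence
$$\theta\operatorname{osc}_{\mathcal J'}(\theta)\le3H^{-8}M_\eta\qquad(\eta,\theta\in\Theta,\ \theta\ge H\eta).\tag{3.7}$$

(b) *An almost monotone potential.* Fix $\eta\in\Theta$ with $\eta\le H^{-2}$. For $i,j\in\mathcal J'$ with $z_i<z_j$, let
$$E_\eta(i,j)\equiv\int_{\kappa(h)\ge H\eta}\mu(h)\,dh .$$
Only heights with $|h|\le\Delta$ contribute. Group them by the $\theta\in\Theta$ with $\theta\le\kappa(h)<H\theta$. Each group has measure at most $H^2\theta/50$, and $\mu(h)\le\operatorname{wt}(\theta)$ on it. Thus
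$$0\le E_\eta(i,j)\le H^3M_\eta/50 .$$

Fix a state $o\in\mathcal J'$, and a node $v_Q$ in each $H\eta$-atom $Q$ of $\mathcal J'$. Define $\Psi(i)\equiv\sum_Qx_o(Q)\,p_i(v_Q)$. Then
$$\Psi(i)-\Psi(j)=\int\operatorname{sgn}(h)\sum_{Q:\,v_Q\in U(h)}x_o(Q)\,dh .$$
The heights with $\kappa(h)<H\eta$ contribute at most $H^2\eta\operatorname{wt}(\eta)/50$ in absolute value. On the group of a $\theta\ge H\eta$, the integrand is $\operatorname{sgn}(h)x_o(U(h))$, which is within $\operatorname{osc}_{\mathcal J'}(\theta)$ of $\mu(h)$. So (3.7) gives
$$|\Psi(i)-\Psi(j)-E_\eta(i,j)|\le\varepsilon_\eta\equiv\bigl(H^2\eta\operatorname{wt}(\eta)+H^{-5}M_\eta\bigr)/10 .$$

(c) *The subfamily.* Cut $\mathcal J'$ into $k$ consecutive blocks of equal size, again discarding the remainder. In each block take a pair maximizing $E_\eta$. Telescoping $\Psi$ along these $2k$ states shows that the $k$ maxima sum to at most $H^3M_\eta/50+2k\varepsilon_\eta$. By averaging, there is a block $\mathcal J''$ whose maximum $E''_\eta$ satisfies, for every such $\eta$,
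$$E''_\eta\le H^3\eta\operatorname{wt}(\eta)+H^{-4}M_\eta .$$

Let $\theta\ge H^2\eta$, and apply (3.4) in $\mathcal J''$. Among its heights, those with $\kappa(h)\ge H\eta$ have measure at least $\theta/2$. So every edge crossing a $\theta$-atom of $\mathcal J''$ has relabeled flow at most $4E''_\eta\operatorname{len}\mathcal J''/\theta$ in each state of $\mathcal J''$.

Apply the first two inequalities of (3.6) to the first and last states of $\mathcal J''$. They show that each $|x_i(Q)|$ is at most $2\operatorname{bd}(Q)/\operatorname{len}\mathcal J''$ plus the oscillation of the rate of $Q$. Summing over the atoms gives
$$\theta\operatorname{wt}_{\mathcal J''}(\theta)\le\frac{2H}{25}E''_\eta+3H^{-8}M_\eta\le H^4\eta\operatorname{wt}(\eta)+H^{-3}M_\eta .$$
The remaining cases $\theta=\eta$ and $\theta=H\eta$ follow from monotonicity. □

To iterate Proposition 7, we need the weights to occupy few scales.

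**Proposition 8**
There are numbers $W_1>\dots>W_q>0$, with $q=O(r\log r+H/R)$, such that the following holds for every family of at least two states. If $\operatorname{wt}(\theta)>0$, then some $j$ satisfies
$$\operatorname{wt}(\theta)\le W_j\le H^2\operatorname{wt}(\theta/H).$$

*Proof.* Take the numbers $Hy$ for $y\in Y$, together with the integral powers of $2^R$ in $[2^{-H},2^{2H+R}]$. Choose a $\theta$-atom $Q$ and a state $i$ with $|x_i(Q)|\ge100\operatorname{wt}(\theta)/H$.

Suppose first that $2\operatorname{wt}(\theta/H)\le2^R|x_i(Q)|$. By (3.5), Proposition 6 applies to $Q$. So some $y\in Y$ lies between $|x_i(Q)|/2$ and $3|x_i(Q)|$, and $W_j=Hy$ works.

Otherwise, let $W_j$ be the least integral power of $2^R$ that is at least $\operatorname{wt}(\theta)$. Then $W_j\le2^R\operatorname{wt}(\theta)\le H\operatorname{wt}(\theta/H)$. □

From now on put $\ell\equiv\lceil R/\log(mB)\rceil$. Note that $\ell\log B=O(R)$.

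**Proposition 9**
After a further loss of a factor $2^{O(R)}$, all remaining states satisfy $\|p_i-p_j\|_\infty\le B^{-2\ell}/H$.

*Proof.* Apply Proposition 7 for
$$T\equiv10(q+1)+\lceil2\ell\log B/\log H\rceil$$
rounds. For large $m$ we have $T\le H$. The loss is $H^{22T}=2^{O(R)}$, since
$$T\log H=O\Bigl(r\log^2m+\frac{m\log B\log m}{R}+\ell\log B\Bigr)=O(R).$$
If fewer than $H^{23}$ states remain at some point, keep one of them and stop.

We claim that after $\tau\le T$ rounds,
$$\theta\min\{\operatorname{wt}(\theta),W_j\}\le H^{10j-\tau}W_j\qquad(\theta\in\Theta,\ 1\le j\le q).\tag{3.8}$$
This is clear for $\tau=0$. Assume it for $\tau$, and put $W_{q+1}\equiv0$. We first show that
$$\eta=H^{10j-\tau-6}\le1\quad\Longrightarrow\quad\operatorname{wt}(\eta)\le W_j\qquad(1\le j\le q+1).\tag{3.9}$$
If this failed, Proposition 8 would give $j'<j$ with $\operatorname{wt}(\eta/H)\ge W_{j'}/H^2$. Since $\eta/H\in\Theta$, (3.8) would give $\eta/H^3\le H^{10j'-\tau}\le\eta/H^4$, a contradiction.

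Now consider (3.8) for $\tau+1$. It is trivial if $10j\ge\tau+1$. Otherwise take $\eta$ as in (3.9). The case $\theta<\eta$ is again trivial. By (3.8) and (3.9), $M_\eta\le H^{10j-\tau}W_j$. For $\theta\ge\eta$, Proposition 7 therefore bounds the new value of $\theta\operatorname{wt}(\theta)$ by
$$\bigl(H^{10j-\tau-2}+H^{10j-\tau-3}\bigr)W_j\le H^{10j-\tau-1}W_j .$$
This proves (3.8).

Finally, (3.9) with $\tau=T$ and $j=q+1$ gives $\operatorname{wt}(\eta)=0$ for some $\eta\le H^{-6}B^{-2\ell}$. If two states had $\|p_i-p_j\|_\infty>H\eta$, some nonempty $U(h)$ would have $\kappa(h)\ge\eta$. Then $0<\mu(h)\le\operatorname{wt}(\eta)=0$, which is impossible. □

**Theorem 10**
For every network with $m$ arcs and data bounded by $B$, the function $F$ has at most $2^{O(\sqrt{m\log m\log(mB)})}$ cornerpoints.

*Proof.* It remains to bound the family left by Proposition 9. For each of its states, take a spanning tree of tight edges rooted at $t$. Some residue class of depths modulo $\ell$ contains at most $4m/\ell$ nodes. Mark these nodes, the undeleted nodes of $X$, and $t$.

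Each marked node other than $t$ has a marked proper ancestor within distance $\ell$. Record one such ancestor for each of them. The number of possible records is $m^{O(m/\ell+r)}=2^{O(R)}$.

Suppose that states $i$ and $j$ have the same record, and let $(v,w)$ be a recorded pair. The numbers $\pi_i(v)/\pi_i(w)$ and $\pi_j(v)/\pi_j(w)$ are fractions with numerators and denominators at most $B^\ell$. If they were different, the larger would exceed the smaller by a factor of at least $1+B^{-2\ell}$. Proposition 9 excludes this.

Following the recorded pairs from $t$, we get $\pi_i=\pi_j$ on $X$. By (3.3), $\pi_i=\pi_j$ everywhere, so $i=j$. Thus the family has at most $2^{O(R)}$ states. All the preceding restrictions together lost a factor $2^{O(R)}$. □

In particular, for fixed $c\ge1$ and $B=m^c$, the maximum number of cornerpoints is $2^{m^{1/2+o(1)}}$. Also, $2^{\Omega(m)}$ cornerpoints are possible only with input numbers of $\Omega(m/\log m)$ bits.

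## 4. Consequences for the algorithms

A *test* at $z$ reports only whether $F(z)\ge z$. This comparison drives the bisection in [5]. Once a piece containing $z^*$ is known, $z^*$ is found from its linear equation.

**Corollary 11**
Suppose that the cornerpoints of $F$ to the right of a given point $z_0$ with $F(z_0)\ge z_0$ are known. Then $O(\sqrt{m\log m\log(mB)})$ tests suffice to find a piece containing $z^*$. For large $m$ and $m\le B\le2^m$, every deterministic procedure that learns about the instance only through these data and tests needs $\Omega(\sqrt{m\log B})$ tests in the worst case.

*Proof.* For $z\ge z_0$, a test decides whether $z\le z^*$. Bisecting the list of cornerpoints gives the upper bound by Theorem 10.

For the lower bound, take the network of Section 2. Add a path $w_{d+2},\dots,w_0$ with gains $1/2$, and an arc $(w_0,t)$ with gain 4. Add arcs $(s,w_j)$ with gain $1/2$ for an arbitrary set of indices $j$. All new arcs have $u=1$, $\alpha=1/2$ and $\beta=0$. The total number of arcs is still at most $m$.

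For $z\ge2$ this adds a constant $g$ to $F$, and $g$ can be any multiple of $2^{-d-1}$ in $[0,4)$. For the original network, $z-F(z)$ has slope at least $7/8$ on $z\ge2$ and takes values in $(0,4)$ on $(2,4)$. Each of the $2^{d-1}$ intervals in the proof of Theorem 4 has length $2^{-d}$. So a suitable $g$ places $z^*$ in the interior of any chosen one.

These instances all admit $z_0=2$ and have the same cornerpoints to its right, but they require different answers. At least $d-1$ tests are needed. □

Corollary 11 counts tests. It gives no fast way to choose the test points, and it does not restrict algorithms that use the returned flows or values.

Truemper's algorithm for generalized maximum flow works in phases, each of which exhausts the augmenting paths of the current highest gain; see [9].

**Corollary 12**
On networks without flow-generating cycles, Truemper's algorithm has at most $2^{O(\sqrt{m\log m\log(mB)})}$ phases. For large $m$ and $m\le B\le2^m$, it can have $2^{\Omega(\sqrt{m\log B})}$ phases on acyclic networks with capacities 1 and 2.

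*Proof.* The phases correspond to the positive slopes of the maximum value, viewed as a function of the amount available at $s$. Delete the arcs entering $s$. Feed $s$ from a new source through one arc with $\gamma=1$, $u=mB$ and $\beta=0$. Put $\beta=u$ on all other arcs and $\alpha\equiv1/2$. This function is then $F$ up to scaling, so Theorem 10 gives the upper bound. The network of Theorem 4 gives the lower bound. □

It remains open whether the factor $\sqrt{\log m}$ between the two exponents can be removed. Our lower bound does not cover $B<m$.

## References

[1] P. J. Carstensen: Complexity of some parametric integer and network programming problems, *Math. Programming* 26 (1983), 64–75.

[2] D. Dadush, Z. K. Koh, B. Natura and L. A. Végh: An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.

[3] Y. Disser and M. Skutella: The simplex algorithm is NP-mighty, arXiv:1311.5935.

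[4] K. D. Wayne: *Generalized Maximum Flow Algorithms*, Ph.D. thesis, Cornell University, 1999.

[5] A. Nakayama and C. F. Su: A binary search algorithm for the generalized maximum balanced flow problem, Fall Meeting of the Operations Research Society of Japan, 2000.

[6] L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann: A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544.

[7] J. B. Orlin: A faster strongly polynomial minimum cost flow algorithm, *Operations Research* 41 (1993), 338–350.

[8] G. Ruhe: Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh, *Zeitschrift für Operations Research* 32 (1988), 9–27.

[9] É. Tardos and K. D. Wayne: Simple generalized maximum flow algorithms, *Proc. IPCO*, 1998.

[10] N. Zadeh: A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Programming* 5 (1973), 255–266.
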